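# The Budget and 1/OPT Factors Are Necessary for Complementary&Competitive Influence Maximization under SETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The C²IM problem of Shi et al. selects $k$ assistant nodes that boost an ally cascade and prevent a rival cascade. In the monotone submodular case, their PR-IMM algorithm has running time $\tilde O(kn^2/OPT)$ on networks with $n$ nodes and $O(n)$ edges. Classical influence maximization is now known to need only nearly linear time. We show that C²IM admits no such improvement under the randomized Strong Exponential Time Hypothesis (SETH). For every priority order, every positive ally weight and $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, a constant approximation needs time $(kn)^{1-o(1)}$. This holds even if $OPT=\Omega(n)$ and all edges share the same two probabilities. If only the ally's gain counts, choosing a single assistant needs time $n^{1+\beta-o(1)}$ on instances with $OPT\ge n^{1-\beta}$. Both bounds match PR-IMM. For the three monotone submodular orders, they determine all attainable running times that are products of powers of $k$, $n/OPT$ and the network size.

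## I. Introduction

Consider a boosted cascade that travels along edges which no other cascade can use. If the rival reaches a node on this route first, it closes the node but cannot follow the route itself. The rival thus sets switches at random, and the boosted cascade runs a program that reads them. We use this interaction to show that selecting $k$ good assistants can be as costly as running a long program on $k$ different inputs.

Shi et al. [1] introduced this model. For the priority orders with a monotone submodular (M-S) objective, they give a $(1-1/e-\varepsilon)$-approximation, PR-IMM, with running time
$$O\Big(\frac{EPT}{OPT}(k+\ell)(n+m)\varepsilon^{-2}\log n\Big).$$
Here $m$ is the number of edges, $n^{-\ell}$ is the failure probability, and $EPT=O(n+m)$ is the cost of one sample. On sparse networks this is $\tilde O(kn^2/OPT)$ for fixed $\varepsilon$ and $\ell$. The factors $k$ and $1/OPT$ also occur in influence boosting [2] and in recent sample bounds for general submodular models [3].

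For classical influence maximization [4], both factors can be removed. Reverse sampling cancels $1/OPT$ [5], [6], and in 2026 Seddighin [7] and Zhang [8] removed $k$. We prove the following for C²IM.

- **The factor $k$ is necessary.** Under SETH, for all 24 priority orders and every ally weight $\lambda>0$, a constant approximation needs time $(kn)^{1-o(1)}$ on sparse networks with $k=\lfloor n^\kappa\rfloor$ and $OPT=\Omega(n)$ (Theorem 3). This remains true when all edges have the same probabilities $0<p<p^+\le1$ (Theorem 4).
- **The factor $1/OPT$ is necessary.** Under SETH its exponent cannot be lowered, already for $k=1$ and $\lambda=1$ (Theorem 5). With no lower bound on $OPT$, approximation is NP-hard even for one assistant and no rival (Theorem 1).
- **The exponents are determined.** Under SETH, a constant approximation for an M-S order in time $k^{a_1}(n/OPT)^{a_2}(n+m)^{a_3+o(1)}$ exists exactly when $a_2\ge1$, $a_3\ge 1$ and $a_1+a_3\ge2$ (Theorem 6).

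The hardness results of [1] concern exact optimization and exact evaluation, and the inapproximability result for cascade priorities in [9] concerns non-submodular objectives. The closest lower bound on the factor $k$ is [7, Theorem 5.1]. It applies to coverage algorithms that see only independent samples, and the same paper bypasses it by using the graph. Peng [10] proved SETH lower bounds for influence maximization in changing networks. Our bounds apply to every algorithm that is given a static network in full.

The main difficulty is that an approximate solution may run the program correctly on only a small fraction of the inputs, chosen by the algorithm. We therefore let the cascade evaluate a low-degree polynomial, and list-decode the assistant set. Arithmetization for batch evaluation and its hardness comes from Williams [11] and Ball et al. [12]. The decoder adapts Sudan [13] and Sudan, Trevisan and Vadhan [14]. Keeping repeated reads consistent by hashing follows color coding [15] and Marx [16]. Our contribution is to carry out these computations inside a cascade with independent edges, with almost no loss in size.

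## II. Influence Spread Model

### A. Augmented Realization

We use the C²IC model of [1]. Each edge of a directed graph has probabilities $0\le p_{uv}\le p^+_{uv}\le1$. In an *augmented realization*, each edge is independently *live* with probability $p_{uv}$, *live-upon-boost* with probability $p^+_{uv}-p_{uv}$, and *dead* otherwise.

### B. Spread Process

There are four cascades, ranked by a fixed priority order. The ally cascade $C_a$ and the boosted cascade $C_a^+$ form the *ally side*. The rival cascade $C_r$ and the preventing cascade $C_r^-$ form the *rival side*. At time 0, disjoint seed sets $S_a$ and $S_r$ are $C_a$-active and $C_r$-active.

A node activated at time $t-1$ offers its cascade at time $t$ along its live out-edges. If it is $C_a^+$-active, it also uses its live-upon-boost out-edges. An inactive node permanently adopts the offer of highest priority. If this node is in the assistant set $S$, it converts $C_a$ to $C_a^+$ and $C_r$ to $C_r^-$.

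The three M-S orders are

- O1: $C_a^+\succ C_a\succ C_r^-\succ C_r$,
- O2: $C_a^+\succ C_r^-\succ C_r\succ C_a$,
- O3: $C_r^-\succ C_r\succ C_a^+\succ C_a$.

## III. Problem Definition

Let $\sigma_a(S)$ be the expected number of ally-side nodes, and $\sigma_r(S)$ the expected number of $C_r$-active nodes. For $\lambda\in[0,1]$, put
$$f(S)=\sigma_a(S)-\sigma_a(\emptyset),\quad g(S)=\sigma_r(\emptyset)-\sigma_r(S),\quad h=\lambda f+(1-\lambda)g.$$

**Problem 1 (C²IM):** Find a set $S$ of at most $k$ non-seed nodes that maximizes $h(S)$. The maximum is denoted $OPT$.

**Problem 2 (C⁺IM):** The special case with $S_r=\emptyset$ and objective $f$.

An algorithm *achieves ratio $\alpha$ in time $T$* if, with probability at least $2/3$, it halts within time $T$ and returns a feasible $S$ with $h(S)\ge\alpha\cdot OPT$. Our lower bounds work for any constant success probability above $1/2$, so by Markov's inequality they also cover expected time. We use the word RAM and take all fixed parameters to be rational. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

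**Hypothesis (randomized SETH, after [17]):** For every $\delta>0$ there is $w$ such that no bounded-error algorithm decides $w$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

We first show that some dependence on $OPT$ is unavoidable. The reduction charges a path for the nodes that it exposes, as in the secluded path problem [18].

**Theorem 1:** For every integer $c\ge1$, it is NP-hard to approximate C⁺IM with $k=1$ within ratio $2^{-n^c}$, when probabilities are written in binary.

*Proof:* Take a Vertex Cover instance with edges $e_1,\dots,e_L$ and bound $\tau$. Let $z_0$ be the ally seed. For each $i$ and each endpoint $a$ of $e_i$, add $z_{i-1}\to w_{ia}$ with probability $1/2$, and $w_{ia}\to z_i$ and $w_{ia}\to y_a$ with probability 1. Add each $y_a\to t$ with probability $1-\zeta$, and $z_0\to u$ with probability 1. All these edges have $p^+=p$.

Finally, add $z_L\to t$ with $(p,p^+)=(0,1)$ and $u\to t'$ with $(p,p^+)=(0,\theta)$. Set
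$$K=2^{n^c+1},\qquad \zeta=4^{-L}K^{-2},\qquad\theta=K\zeta^{\tau+1}.$$

Only $t$ and $t'$ can be gained. The assistant $u$ gains $\theta$. The assistant $z_L$ gains
$$\mu=\mathbb E\big[\mathbf 1(z_L\text{ is reached})\,\zeta^{|\{a:\ y_a\text{ is reached}\}|}\big],$$
and every other assistant gains at most $\mu$.

Whenever $z_L$ is reached, the reached nodes $y_a$ form a vertex cover. So if no cover has size at most $\tau$, then $\mu\le\zeta^{\tau+1}=\theta/K$. Otherwise, choose one endpoint of each $e_i$ in such a cover. With probability $4^{-L}$ exactly the chosen edges $z_{i-1}\to w_{ia}$ are live, so $\mu\ge4^{-L}\zeta^\tau=K\theta$. Hence an approximate solution is $\{u\}$ exactly when there is no such cover. ■

## IV. Upper Bound for M-S Case

This section verifies the upper bound with which we compare. It is the sampling approach of [1], and we claim no novelty for it.

**Lemma 1:** Under O1, O2 or O3, one can sample in time $\tilde O(n+m)$ a node set $Z$ such that $h(S)=n\Pr[S\cap Z\ne\emptyset]$ for every assistant set $S$.

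*Proof:* Fix an augmented realization. In the run without assistants, let $d(v)$ be the activation time of $v$, possibly infinite, and call the side that $v$ takes its *base side*. The *parents* of an activated node $v$ are its live in-neighbors $u$ with $d(u)=d(v)-1$. Put $D(v)=d(v)-1$ if the order is O3 and the base side of $v$ is rival. Otherwise put $D(v)=d(v)$.

A *boost walk* $v_0,\dots,v_l$, with $l\ge0$, uses no dead edge, starts at a non-seed whose base side is ally, and satisfies $d(v_0)+i\le D(v_i)$ for all $i$. It *arrives* at time $d(v_0)+l$. We prove two statements by induction on $t$.

1. A node is $C_a^+$-active by time $t$ exactly when a boost walk from $S$ arrives there by time $t$.
2. Any other node $v$ is active by time $t$ exactly when $d(v)\le t$. In that case it took its base side at time $d(v)$.

Both are clear for $t=0$, and they persist for nodes that are already active. Let $v$ be inactive after time $t-1$, so $d(v)\ge t$. A boost walk of positive length from $S$ arrives at $v$ at time $t$ exactly when $v$ is offered $C_a^+$ and $t\le D(v)$. Other offers come only from parents, and only if $d(v)=t$. This settles the case $d(v)>t$.

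If $d(v)=t$, every parent now offers either $C_a^+$ or a cascade of its base side. Under O3, a parent $u$ with rival base side has $D(u)=t-2$. It cannot be $C_a^+$-active, since $v$ would then be active already. So if $v$ has such a parent under O3, it stays on the rival side, in agreement with $D(v)<t$.

In every other case an offer of $C_a^+$ wins. If there is no such offer, $v$ takes its base side, because $C_r$ and $C_r^-$ compare with $C_a$ in the same way. It then becomes $C_a^+$-active exactly when it is an assistant on the ally side, which corresponds to a walk of length 0. This completes the induction.

Let $K_v$ be the set of starts of boost walks to $v$. A node that is not on the ally side in the base run is gained exactly when $S$ meets $K_v$.

Now let $v$ have rival base side. Let $N_v$ consist of $v$ and the nodes reached from it by repeatedly moving to a parent with rival base side. If $v$ is not $C_a^+$-active, then by the above no such parent is either. Since $C_r^-\succ C_r$, it follows that $v$ ceases to be $C_r$-active exactly when $S$ meets $K_v\cup N_v$.

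To find $K_v$, replace infinite values of $D$ by $2n$ and compute the latest admissible times
$$\tau(v)=D(v),\qquad \tau(u)=\min\Big\{D(u),\ \max_{(u,u')\text{ not dead}}\tau(u')-1\Big\}\quad(u\neq v).$$
Dijkstra's algorithm does this in decreasing order of $\tau$. Then $K_v$ consists of the non-seeds $u$ with ally base side and $d(u)\le\tau(u)$.

Finally, choose $v$ uniformly. With probability $\lambda$, output $K_v$, or $\emptyset$ if $v$ has ally base side. With probability $1-\lambda$, output the non-seeds of $K_v\cup N_v$ if $v$ has rival base side, and $\emptyset$ otherwise. ■

**Theorem 2:** Under O1, O2 or O3, for fixed $\varepsilon\in(0,1)$ and $OPT>0$, ratio $1-1/e-\varepsilon$ is achievable in time $\tilde O\big(k\,(n/OPT)(n+m)\big)$.

*Proof:* We use a standard stopping rule. Put $\mu=OPT/n$ and $\Lambda=C\varepsilon^{-2}k\log n$ for a large constant $C$. For $\theta=1,2,4,\dots$, draw $\theta$ sets $Z$ and run greedy coverage. Stop once it covers at least $\Lambda$ of them.

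If $\theta\mu<\Lambda/6$, the probability of stopping is at most $n^k(e\theta\mu/\Lambda)^\Lambda$. If $\theta\mu\ge\Lambda/6$, all feasible sets have coverage within $\varepsilon\theta\mu/2$ of their means, except with probability $2n^ke^{-\varepsilon^2\theta\mu/12}$. These probabilities sum to less than $1/3$ over all rounds. Outside these events, the output has the claimed ratio, and the algorithm stops by the first round with $\theta\mu\ge6\Lambda$. ■

## V. Computing with Cascades

**Definition 1 (Gate network):** Fix an integer $b$, an alphabet $A$ and $\rho\in(0,1)$. A *gate network* $\Gamma$ is a directed acyclic graph with designated *entries* of in-degree 0 and an *exit* $z$ of out-degree 0. Some other nodes are *gates*, each with a label in $[b]\times A$. Its size $|\Gamma|$ counts nodes, edges and possible labels.

Each label is *open* independently with probability $\rho$. A gate is open if its label is, and a path is open if all its gates are. For a set $I$ of entries, $\pi(I)$ is the probability that an open path leads from $I$ to $z$. We call $x\in A^b$ open if all labels $(j,x_j)$ are open.

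Many gates may share a label. The rival provides this correlation, although the edges of the model are independent.

**Lemma 2:** There is a constant $c_0$ with the following property. Given $\Gamma$ and $n\ge c_0|\Gamma|$, one can build in time $\tilde O(n)$ an acyclic C²IC network with $n$ nodes, $O(n)$ edges and one seed per side. For some $B\in[n-c_0|\Gamma|,n]$, under every priority order,
$$f(S)=B\,\pi(I_S),\qquad 0\le g(S)\le c_0|\Gamma|,$$
where $I_S$ is the set of entries in $S$. Both $f$ and $g$ are monotone and submodular.

*Proof:* Call an edge *sure* if $(p,p^+)=(1,1)$ and *boost-only* if $(p,p^+)=(0,1)$. Subdivide every edge of $\Gamma$ once, and make all resulting edges boost-only. Let $T$ be the resulting number of nodes plus 2. Add seeds $s_a,s_r$ and the following parts.

1. A sure edge from $s_a$ to every entry.
2. A node $l_{ja}$ for every label $(j,a)$, with sure edges to all gates that carry this label. The edge $s_r\to l_{ja}$ has $p=p^+=1-\rho$. The label is open when this edge is dead.
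3. A sure path of length $T$ from $s_r$ to $z$.
4. A sure path of length $T$ from $s_a$ to a new node. This node has sure edges to all nodes of the subdivided $\Gamma$ except the entries and $z$.
5. Boost-only edges from $z$ to $B-1$ new leaves, where $B$ is chosen to give $n$ nodes.

Closed gates join the rival side at time 2, before an ally offer can reach any gate. They cannot use their out-edges. At time 1, the entries in $S$ become $C_a^+$-active. The other entries become $C_a$-active and cannot use their out-edges either.

Thus $z$ becomes $C_a^+$-active before time $T$ exactly when an open path leads from $I_S$ to $z$. In that case all leaves follow. Otherwise $z$ joins the rival side at time $T$, and the leaves stay inactive.

By part 4, every node of the subdivided $\Gamma$ other than $z$ and the closed gates is on the ally side by time $T+1$, whatever $S$ is. So only $z$ and the leaves contribute to $f$, which gives $f(S)=B\pi(I_S)$. No inactive node receives offers of two different cascades at once, so the priority order is irrelevant.

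The rival side reaches only $O(|\Gamma|)$ nodes, each along a unique path. Such a node ceases to be $C_r$-active exactly when $S$ meets this path or, in the case of $z$, contains an entry with an open path. Hence $g$ satisfies the stated bounds, and $f$ and $g$ are expectations of coverage functions. ■

## VI. Lower Bound for Large-Budget Case

Fix $\kappa\in(0,1)$ and an integer $b\ge7$ with $\kappa(1+3/b)\le1$. For a power of two $U$, define
$$M=U^b,\quad Q=U^{b+3},\quad k=Q^b,\quad n=\lceil k^{1/\kappa}\rceil,$$
$$N_1=b\log M,\qquad N_2=\lfloor\log(n/Q^7)\rfloor.$$
Then $k=\lfloor n^\kappa\rfloor$ and $kQ^3\le n$.

Let $\varphi$ be a $w$-CNF with $N$ variables and $L\ge1$ distinct clauses. Take the least $U$ with $N_1+N_2\ge N$, and add $O(1)$ unused variables to obtain equality. Then $N=\Theta(\log n)$ and $L=N^{O(1)}$, whereas $U=n^{\Omega(1)}$. Since $k=M^{b+3}$ and $M\le Q$,
$$\frac{kn}{2Q^{10}}\le 2^N\le n^2. \tag{1}$$
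Throughout, $N$ is sufficiently large.

### A. Encoding the Formula

Let $\mathbb F$ be the field with $Q$ elements. Split the first $N_1$ variables into $b$ equal blocks, and identify the assignments of each block with a set $H\subseteq\mathbb F$ of size $M$. Let $Y$ be the set of assignments of the other $N_2$ variables.

For clause $i$ and block $j$, let $\psi_{ij}$ be the polynomial of degree less than $M$ that is 0 at those $a\in H$ which satisfy the clause, and 1 on the rest of $H$. Similarly, let $e_{iy}$ be 0 if $y\in Y$ satisfies clause $i$, and 1 otherwise. Choose independent uniform weights $\alpha_y\in\mathbb F$ and put
$$P(x)=\sum_{y\in Y}\alpha_y\prod_{i=1}^L\Big(1-e_{iy}\prod_{j=1}^b\psi_{ij}(x_j)\Big).$$

The total degree of $P$ is at most $\Delta=LbM$. For $x\in H^b$, the value $P(x)$ is the sum of $\alpha_y$ over all $y$ such that $(x,y)$ satisfies $\varphi$. So $P$ vanishes on $H^b$ if $\varphi$ is unsatisfiable. Otherwise it is nonzero somewhere on $H^b$ with probability at least $1-1/Q$.

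### B. Evaluation Network

Call $(x,\xi)\in\mathbb F^b\times\mathbb F$ *correct* if $\xi=P(x)$. Let $I^*$ be the set of all $k$ correct pairs.

**Lemma 3:** One can build in time $\tilde O(n)$ a gate network with alphabet $\mathbb F$, entry set $\mathbb F^b\times\mathbb F$ and size $\tilde O(n/Q^2)$ with the following property. For $\rho\le N/Q$ and $|I|\le k$,
$$\pi(I^*)\ge1-be^{-\rho Q},\qquad \pi(I)\le N^b\Big(\frac{|I\cap I^*|}{k}+\frac{bN}{U}\Big). \tag{2}$$

*Proof:* Consider the following program, which has three registers over $\mathbb F$.

```
Algorithm 1: Check(ξ)
(R1, R2, R3) := (ξ, 1, 1)
for each y in Y do
    for i = 1 to L do
        for j = 1 to b do
            read a value a for block j;  R3 := R3 · ψ_ij(a)
        R2 := R2 · (1 − e_iy · R3);  R3 := 1
    R1 := R1 − α_y · R2;  R2 := 1
accept if R1 = 0
```

If every read of block $j$ returns $x_j$, the program accepts exactly when $\xi=P(x)$.

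Fix a coloring $\chi:\mathbb F\to[U]$ with classes of size $Q/U$. For each $c\in[U]^b$, build a layered graph $\Gamma_c$. It has one layer before each read and one final layer, and each layer has one node per register content.

Consider a node before a read of block $j$. For each $a$ with $\chi(a)=c_j$, join this node through a new gate labeled $(j,a)$ to the node of the next layer that results from reading $a$. Join the accepting final nodes of every $\Gamma_c$ to $z$.

Connect each entry $(x,\xi)$, through a private chain of gates labeled $(1,x_1),\dots,(b,x_b)$, to the initial node $(\xi,1,1)$ of $\Gamma_c$, where $c=(\chi(x_1),\dots,\chi(x_b))$. Since $U^b\le Q$, the total size is
$$O\big(kQ+U^bQ^4L|Y|\big)=\tilde O(n/Q^2).$$
Tabulating all $\psi_{ij}$ takes time $\tilde O(Q^3)$, after which each edge is computed in time $\tilde O(1)$.

A correct entry $(x,\xi)$ has an open path exactly when $x$ is open. Some $x$ is open unless some block has no open label, and this has probability at most $be^{-\rho Q}$. This proves the first bound.

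Each correct entry has an open path with probability $\rho^b\le N^b/k$. If an incorrect entry $(x,\xi)$ has an open path, then $x$ is open and some read of a block $j$ returns $a\ne x_j$. The label $(j,a)$ is then open, and $\chi(a)=\chi(x_j)$. This has probability at most
$$\rho^b\cdot b\,\frac QU\,\rho\le\frac{N^b}{k}\cdot\frac{bN}{U}.$$
A union bound over $I$ proves the second bound. ■

### C. Decoding the Assistant Set

A good assistant set need not contain any correct pair with $x\in H^b$. The next lemma recovers these values from the correct pairs that it does contain.

**Lemma 4:** Suppose that $|I|\le k$ and $|I\cap I^*|\ge\gamma k$, where $\gamma\ge100\sqrt{2\Delta/Q}$. Given a membership table for $I$, a point $x\in\mathbb F^b$, a uniformly random point $x^\circ$ and the value $P(x^\circ)$, one can compute $P(x)$ with probability at least $3/4$ in time $O(Q^{c_1})$. The exponent $c_1$ is an absolute constant.

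*Proof:* Put $d=2\Delta$. Since $\gamma\le1$, we have $Q\ge10^4d$. Choose $t_0\in\mathbb F\setminus\{0\}$ and $u\in\mathbb F^b$ uniformly, and define
$$u'=\frac{x^\circ-x-t_0u}{t_0^2},\qquad \hat x(t)=x+tu+t^2u'.$$
Then $\hat x(0)=x$ and $\hat x(t_0)=x^\circ$. For each fixed $t_0$, the pair $(u,u')$ is uniform. So the curve is independent of $t_0$, and its points at nonzero parameters are uniform and pairwise independent. The polynomial $q^*(t)=P(\hat x(t))$ has degree at most $d$.

Let $J=\{(t,\xi):t\ne0,\ (\hat x(t),\xi)\in I\}$. By Markov's inequality, $|J|\le20Q$ except with probability $1/20$. The number of $t$ with $(t,q^*(t))\in J$ has mean $\mu\ge\gamma(Q-1)\ge50\sqrt{dQ}$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $25\sqrt{dQ}$ except with probability $4/\mu<1/20$. Fix a curve for which both bounds hold.

Put $l=\lceil\sqrt{Q/d}\,\rceil$. By Gaussian elimination, find a nonzero polynomial $W(t,\xi)$ that vanishes on $J$, with degree at most $l$ in $\xi$ and at most $\lfloor 20Q/l\rfloor$ in $t$. It exists because there are more than $20Q$ coefficients.

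The polynomial $W(t,q^*(t))$ has degree at most $20Q/l+ld\le22\sqrt{dQ}$ and at least $25\sqrt{dQ}$ roots. It is therefore zero, so $\xi-q^*(t)$ divides $W$.

Bivariate polynomials over $\mathbb F$ can be factored deterministically in time polynomial in their degrees and $Q$ [19]. So we can list the at most $l$ polynomials $q$ of degree at most $d$ for which $\xi-q(t)$ divides $W$. Output $q(0)$ for a listed $q$ with $q(t_0)=P(x^\circ)$.

The list contains $q^*$ and depends only on the curve. Another member agrees with $q^*$ at $t_0$ with total probability at most $ld/(Q-1)\le4\sqrt{d/Q}\le1/25$. The three error probabilities sum to less than $1/4$. ■

We can now prove the main result.

**Theorem 3:** Assume SETH. Fix any priority order, $\lambda\in(0,1]$, $\kappa\in(0,1)$ and $\delta>0$. There is $\eta>0$ such that no algorithm achieves ratio $n^{-\eta}$ in time $O(n^{1+\kappa-\delta})$ on all C²IM instances with
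$$m=O(n),\qquad k=\lfloor n^\kappa\rfloor,\qquad OPT\ge0.99\lambda n.$$
This holds even for acyclic networks with one seed per side and a monotone submodular objective.

*Proof:* We may assume $\delta\le\kappa/2$. Choose $b$ as above and also at least $\max\{20/\delta,4c_1\}$. Put $\eta=\kappa/(2b(b+3))$, so that $n^\eta=(1+o(1))\sqrt U$. Suppose that such an algorithm exists.

Given $\varphi$, apply Lemma 2 to the network of Lemma 3 with $\rho=N/Q$. The set $I^*$ shows that $OPT\ge(1-o(1))\lambda n$. So with probability at least $2/3$, the algorithm returns $S$ with $h(S)\ge0.98\lambda n/\sqrt U$.

Since $h(S)\le\lambda n\,\pi(I_S)+o(n/Q)$, we get $\pi(I_S)\ge1/(2\sqrt U)$. By (2),
$$\frac{|I_S\cap I^*|}{k}\ge\frac1{2N^b\sqrt U}-\frac{bN}U\ge\frac1U\ge100\sqrt{\frac{2Lb}{U^3}}=100\sqrt{\frac{2\Delta}Q}.$$
Thus Lemma 4 applies.

Draw $16N$ independent points $x^\circ$ and evaluate $P$ at them directly, in total time $\tilde O(n)$. For each $x\in H^b$, run Lemma 4 once with each of these points and take the majority. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-2N}$. A union bound shows that all values of $P$ on $H^b$ are recovered with probability $1-o(1)$. Declare $\varphi$ satisfiable if one of them is nonzero. The total error is at most $1/3+o(1)$.

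Apart from the call to the algorithm, the time is $\tilde O(n+kQ^{c_1})=O(n^{1+\kappa/2})$, because $Q\le n^{\kappa/b}$. By (1) and $Q^{10}\le n^{\delta/2}$, the total time is
$$O(n^{1+\kappa-\delta})=O(2^NQ^{10}n^{-\delta})=O(2^{(1-\delta/4)N}).$$
The saving $\delta/4$ does not depend on $w$, which contradicts SETH. ■

## VII. Effect of Edge Probabilities

The edges with $p=0$ and $p^+=1$ are only a convenience. Any fixed positive boost gives the same bound.

**Theorem 4:** Assume SETH. Fix $0<p<p^+\le1$, a priority order, and $\lambda,\kappa,\delta$ as in Theorem 3. There is $\eta>0$ such that no algorithm achieves ratio $n^{-\eta}$ in time $O(n^{1+\kappa-\delta})$ on all instances in which every edge has probabilities $(p,p^+)$, $m=O(n)$, $k=\lfloor n^\kappa\rfloor$ and $OPT\ge0.99\lambda p^+n$.

*Proof:* Take the construction for Theorem 3 and omit parts 3 and 4 of Lemma 2. A *$(W,t)$-bundle* consists of $W$ internally disjoint paths of length $t$ between two nodes. Replace edges by gadgets as follows.

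- A sure edge becomes a $(\lceil3p^{-2}\ln n\rceil,2)$-bundle. It contains a live path except with probability $n^{-3}$.
- An edge $s_r\to l_{ja}$ becomes a $(W,2)$-bundle, with $W$ least such that $\rho:=(1-p^2)^W\le N/Q$. The label is open when the bundle has no live path. Note that $\rho\ge(1-p^2)N/Q$.
- An edge of $\Gamma$ becomes a series of $\lceil3\log n\rceil$ many $(W,t)$-bundles. Here $t\ge2$ is least with $(p^+/p)^t\ge16\ln n$, and $W=\lceil4(p^+)^{-t}\ln n\rceil$.

In the last gadget $Wp^t\le1/2$, so a live path crosses the series with probability at most $n^{-3}$. A path without dead edges crosses it except with probability $\lceil3\log n\rceil n^{-4}\le n^{-3}$.

Since $t=O(\log\log n)$, all gadgets have size $\tilde O(1)$. So there are $o(n/Q)$ nodes other than leaves. Attach enough leaves to $z$, by single edges, to obtain $n$ nodes.

Let $\mathcal E$ be the event that all gadgets of the first and third kind behave as intended. It has probability $1-O(n^{-2})$ and is independent of the labels. On $\mathcal E$, the rival side takes every closed gate at time 4, before the ally side reaches any gate, and only $C_a^+$ can cross a gadget of the third kind. Hence $z$ stays inactive without assistants. With $S=I^*$, it becomes $C_a^+$-active whenever $I^*$ has an open path. By (2), $OPT\ge(1-o(1))\lambda p^+n$.

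The *zone* of an entry consists of the entry and the interiors of its incident gadgets. Zones are disjoint. Let $I_S$ now be the set of entries whose zones meet $S$, so $|I_S|\le k$.

Suppose that $\mathcal E$ holds and $z$ is activated, and trace back the offers adopted. They start at $s_a$, pass through an entry and follow an open path. The cascade is $C_a^+$ before it leaves the zone of that entry, so the entry is in $I_S$. Therefore $h(S)\le\lambda n\,\pi(I_S)+o(n/Q)$. The rest of the proof of Theorem 3 applies, with $\pi(I_S)\ge p^+/(2\sqrt U)$. ■

## VIII. Lower Bound for Small-OPT Case

When $OPT$ is small, the inconsistent reads tolerated in Lemma 3 would hide the true gain. We suppress them by testing the formula under many colorings in series.

Fix $\beta>0$ and an integer $b\ge2\beta$. For a power of two $Q$, now define
$$n=\lceil(2Q^b)^{1/\beta}\rceil,\qquad N_1=b\log Q,\qquad N_2=\lfloor\log(n/Q^2)\rfloor.$$
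Given a $w$-CNF $\varphi$, choose $Q$ and pad as before so that $N=N_1+N_2$. Then
$$\Omega(n^{1+\beta}/Q^2)\le2^N\le n^{1+\beta}. \tag{3}$$
Split the first $N_1$ variables into $b$ blocks with assignments $A=\{0,\dots,Q-1\}$. Let $Y$ be the set of assignments of the remaining variables, and put $\rho=1/Q$.

**Lemma 5:** One can build in time $\tilde O(n)$ a gate network $\Gamma(\varphi)$ of size $\tilde O(n/Q)$ with one entry $u$ such that
$$\pi(\{u\})\ge Q^{-b}\ \text{ if $\varphi$ is satisfiable},\qquad \pi(\{u\})\le n^{-\omega(1)}\ \text{ otherwise}.$$

*Proof:* Put $N^3$ stages in series, one for each of the first $N^3$ primes. The stage for the prime $r$ has one parallel branch for each pair $(c,y)\in\mathbb Z_r^b\times Y$.

This branch has one segment for each clause not satisfied by $y$, arranged in series. It is a single edge if there is no such clause. A segment consists of parallel gates, one for each label $(j,a)$ such that $a\equiv c_j\pmod r$ and assigning $a$ to block $j$ satisfies the clause. A segment without gates cannot be crossed. All primes used are $N^{O(1)}$, so the size is $\tilde O(Q|Y|)=\tilde O(n/Q)$.

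If $(x,y)$ satisfies $\varphi$ and $x$ is open, every stage can be crossed through the branch $(x\bmod r,\,y)$. This proves the first bound.

Now suppose that at most $N$ labels are open. There are fewer than $N^2$ pairs of distinct open values in a common block, and each difference has at most $\log Q\le N$ prime divisors. So one of our primes divides none of these differences. An open path through its stage uses at most one value from each block. These values, together with the $y$ of the branch, satisfy $\varphi$.

For unsatisfiable $\varphi$, an open path therefore requires more than $N$ open labels. This has probability at most $\binom{bQ}{N}Q^{-N}\le b^N/N!=n^{-\omega(1)}$. ■

**Theorem 5:** Assume SETH. Fix any priority order and any $\beta,\delta,c>0$. No algorithm achieves ratio $n^{-c}$ in time $O(n^{1+\beta-\delta})$ on all C²IM instances with
$$m=O(n),\qquad k=1,\qquad\lambda=1,\qquad OPT\ge n^{1-\beta}.$$

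*Proof:* We may assume $\delta\le\beta$. Choose $b\ge\max\{2\beta,4\beta/\delta\}$, so that $Q^2\le n^{\delta/2}$. Suppose that such an algorithm exists.

For a variable $v$ of $\varphi$, join $\Gamma(\varphi\wedge v)$ and $\Gamma(\varphi\wedge\neg v)$ at their exits and apply Lemma 2. If $\varphi$ is satisfiable, then $OPT\ge(n/2)Q^{-b}\ge n^{1-\beta}$. The entry of an unsatisfiable formula gains $n^{-\omega(1)}$, and a node that is not an entry gains nothing. So a solution of ratio $n^{-c}$ is the entry of a satisfiable formula.

Run the algorithm $N$ times, stopping each run at its time bound. Add to $\varphi$ the unit clause of the entry returned more often. If $\varphi$ was satisfiable, it remains so with probability $1-e^{-\Omega(N)}$. Repeat this for every variable, and check the resulting assignment.

By (3), the total time is
$$\tilde O(n^{1+\beta-\delta})=\tilde O(2^Nn^{-\delta/2})=O\big(2^{(1-\delta/(3+3\beta))N}\big).$$
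The saving does not depend on $w$, which contradicts SETH. ■

## IX. Optimal Exponents

**Theorem 6:** Assume SETH. Fix one of O1, O2, O3, a ratio $\alpha\in(0,1-1/e)$, and $a_1,a_2,a_3\ge0$. Ratio $\alpha$ is achievable on all C²IM instances with $OPT>0$, with $\lambda$ part of the input, in time
$$k^{a_1}\,(n/OPT)^{a_2}\,(n+m)^{a_3+o(1)}$$
if and only if $a_2\ge1$, $a_3\ge1$ and $a_1+a_3\ge2$.

*Proof:* Since $k\le n$ and $OPT\le n$, these conditions make the displayed bound at least that of Theorem 2.

Conversely, Theorem 3 gives $\kappa a_1+a_3\ge1+\kappa$ for every rational $\kappa\in(0,1)$. Letting $\kappa\to0$ and $\kappa\to1$ gives $a_3\ge1$ and $a_1+a_3\ge2$. Theorem 5 gives $\beta a_2+a_3\ge1+\beta$ for every rational $\beta>0$. Letting $\beta\to\infty$ gives $a_2\ge1$. ■

On sparse networks, the bound $\tilde O(kn^2/OPT)$ is thus tight under SETH, up to $n^{o(1)}$, both when $OPT=\Omega(n)$ and when $k=1$. We do not prove that the full product is needed when $k$ and $n/OPT$ are both polynomially large. The instances of Theorems 3 and 4 use both agents and have cascades that last polynomially many steps. Our results leave open whether the factor $k$ can be removed for short cascades, or for boosting or preventing alone.
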